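# On the Depth Spectra of Subgame Perfect Equilibria in Quantitative Reachability/Safety Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A turn-based quantitative game on a finite graph can be analysed by cutting its unraveling at a depth $d$ and applying backward induction. We ask for which $d$ the finite game has a pure subgame perfect equilibrium of a given type, that is, with a given set of players whose targets are visited. For multiplayer reachability/safety games with unit costs, we prove that these depths form an ultimately periodic set. Periodicity starts at an at most exponential depth when all objectives are reachability objectives, but this depth has no primitive recursive bound for three players with safety objectives. Unit costs are essential: with two reachability players and a single edge of cost 2, the set need not be ultimately periodic, and its emptiness is undecidable.

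## 1 Introduction

**General framework.** Multiplayer games on graphs model systems whose components pursue their own goals. In the games of Brihaye, Bruyère and De Pril [1], each player wants either to hasten or to delay the first visit to his target. To build equilibria, they cut the unraveling of the graph at a suitable depth, solve the finite game by Kuhn's theorem [2], and extend the solution. They classify equilibria by their *type*, the set of players whose targets are visited.

One of their examples shows that the cut creates types that the infinite game lacks: a player waits until the last moment, when his opponent has become indifferent. The equilibria produced by backward induction are the subgame perfect equilibria (SPEs) of the finite game. We therefore ask: *how do the types of these equilibria vary with the depth?*

**Related work.** For infinite quantitative reachability games, SPEs are obtained in [3] as limits of SPEs of truncations, in the spirit of [4]. Finite-memory SPEs exist [5], and constrained existence is PSPACE-complete [6]. The latter paper is the closest to ours in technique. We borrow its extended game and its description of outcomes by bounds attached to vertices, and Section 4.1 adapts its exponential estimate to truncations. These works concern equilibria of the infinite game, so they do not see the types created by the cut.

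Dependence on the horizon has been studied in other models. Value iteration can cycle in general-sum Markov games [7]. Optimal finite-horizon strategies in Markov decision processes can have superpolynomial periods [8], and the complexity of computing them is studied in [9]. The effect of tie-breaking on backward induction is examined for subtraction games in [10]. Counter machines have been encoded in SPEs of energy games through unbounded energy levels [11].

**Our contribution.** We call *spectrum* the set of depths at which a given type occurs. The three models of [1] behave in three different ways.

1. In reachability/safety games with unit costs, every spectrum is ultimately periodic (Theorem 7). This is our main result. If all objectives are reachability objectives, periodicity starts at an at most exponential depth (Theorem 11).
2. With unit costs and three safety players, a type can first appear at an Ackermannian depth (Theorem 12).
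3. With two reachability players and one edge of cost 2, spectra encode the runs of two-counter machines (Theorem 14). Periodicity fails and emptiness is undecidable.

To our knowledge, these sets have not been studied before. Our proof of Theorem 7 is not effective: it gives no algorithm in the presence of safety objectives.

**Organization of the paper.** Section 2 gives the definitions and describes the outcomes of SPEs. Section 3 proves ultimate periodicity, and Section 4 studies the depth at which it starts. Section 5 deals with costs on edges.

## 2 Preliminaries

### 2.1 Definitions

**Definition 1.** A *reachability/safety game* $\mathcal G$ consists of a set $\Pi$ of $n$ players, a finite directed graph $(V,E)$ without dead ends, an owner for each vertex, an initial vertex $v_0$, and a target $F_i\subseteq V$ for each player $i$. Each player is a *reachability player* or a *safety player*.

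If a play first visits $F_i$ after $l$ edges, its cost for $i$ is $l$ for a reachability player and $-l$ for a safety player. If it never visits $F_i$, these costs are $+\infty$ and $-\infty$ respectively. Players minimize their costs.

Thus all edges have unit cost until Section 5. The *truncation of depth $d$* is the finite game whose plays are the paths of $d$ edges from $v_0$, with costs defined in the same way. Strategies are pure and may depend on the whole history. An *SPE* is a strategy profile from which no player can profitably deviate after any history. Its *type* is the set of players $i$ such that its outcome visits $F_i$.

**Definition 2.** The *spectrum* $\mathrm{Spec}(\mathcal G,R)$ of $R\subseteq\Pi$ is the set of depths $d$ such that the truncation of depth $d$ has an SPE of type $R$.

A set $Y\subseteq\mathbb N$ is *ultimately periodic*, with *threshold* $d_0$ and *period* $p\ge1$, if $d\in Y\Leftrightarrow d+p\in Y$ for all $d\ge d_0$.

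**Example 3.** Here is a variant of the example of [1], with two reachability players. Player 1 owns a cycle $v_0v_1v_0$ and can leave it by an edge from $v_0$ to $v_2$. At $v_2$, player 2 chooses between one edge into $F_1$ and a path of two edges into $F_2$, both ending in absorbing vertices. He accepts the first option only when one step remains. Hence $\mathrm{Spec}(\mathcal G,\{1\})=\{2,4,6,\dots\}$, although the infinite game has no SPE of this type.

We study two questions.

**Problem 1.** Is every spectrum ultimately periodic?

**Problem 2.** If so, how large can the least threshold be?

### 2.2 Outcomes of Subgame Perfect Equilibria

A *state* is a pair $u=(v,I)$, where $I=I(u)\subseteq\Pi$ contains every $i$ with $v\in F_i$. Its owner is the owner of $v$. Its successors are the pairs $(v',I\cup\{i: v'\in F_i\})$ with $(v,v')\in E$. A step that adds $i$ to $I$ is the *hit* of $i$. A state $u$ is *active* if its owner is not in $I(u)$. At other states the owner is indifferent.

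A *run of depth $t$* is a path of states $u_tu_{t-1}\cdots u_0$. The index of a position is its *clock*. The *reading* $x_i$ of player $i$ is the largest $s$ with $i\in I(u_s)$, or $-1$ if there is none. Reachability players want large readings and safety players want small ones. A run is *valid* if it is the outcome of an SPE of the game of depth $t$ started in $u_t$.

For an active state $u$ with owner $i$ and for $t\ge 1$, put
$$g_t(u)=\begin{cases}\max_w\min_y y_i&\text{if $i$ is a reachability player,}\\ \min_w\max_y y_i&\text{if $i$ is a safety player.}\end{cases}$$
Here $w$ ranges over the successors of $u$, and $y$ over the reading vectors of valid runs of depth $t-1$ from $w$. Put $g_t(u)=-1$ for $t\le0$. The next lemma is the standard form of backward induction with ties (see e.g. [12, Theorem 3.1]).

**Lemma 4.** *A run is valid iff, whenever it is at an active state $u$ with clock $s$, the reading of the owner is at least $g_s(u)$ for a reachability player, and at most $g_s(u)$ for a safety player.*

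*Proof.* An SPE consists of independently chosen SPEs after each first move, together with an optimal first move. So a valid continuation can be supported iff, for the owner, it is no worse than the worst valid run from each successor. Conclude by induction on the depth. ∎

The *delay* of an active position is the number of steps until the hit of its owner, or $+\infty$ if there is none. Put $\mu_t(u)=t-g_t(u)$, except that $\mu_t(u)=+\infty$ if the owner is a reachability player and $g_t(u)=-1$. Lemma 4 then imposes a *requirement* on each active position with state $u$ and clock $s$: its delay must be at most $\mu_s(u)$ for a reachability player, and at least $\mu_s(u)$ for a safety player.

We also assign clocks $t,t-1,\dots$ to infinite paths. If such a path meets all requirements, its prefix of length $t$ is valid, because a finite $\mu_s(u)$ of a reachability player is at most $s$.

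**Lemma 5.** *The sequence $\mu_t(u)$ is non-increasing in $t$ if the owner of $u$ is a reachability player, and non-decreasing otherwise.*

*Proof.* Removing the last step of a truncation transforms each player's cost by a non-decreasing map. Hence the restriction of an SPE is an SPE. A valid run with reading $y_i$ thus gives a valid run, one step shorter, with reading $\max(y_i-1,-1)$. It follows that $g_t(u)\le\max(g_{t+1}(u)-1,-1)$ for a reachability player, and $g_{t+1}(u)\le g_t(u)+1$ for a safety player. ∎

### 2.3 Tame States and Stretches

An active state $u$ is *tame* if $\mu(u)=\lim_t\mu_t(u)$ is finite. It is *wild* if this limit is infinite and its owner is a safety player. The remaining states impose nothing. Fix $B\ge1$ and $T_0$ such that $\mu_t(u)=\mu(u)\le B$ for all tame $u$ and all $t\ge T_0$.

The *limit requirement* of a tame position is its requirement with $\mu(u)$ in place of $\mu_s(u)$. It implies the requirement at every clock, and coincides with it at clocks $s\ge T_0$.

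A *stretch* is a factor of a path such that no hit occurs in it or in the $B$ steps that follow. There are at most $n$ hits, so any $(n+1)(k+B)$ consecutive steps contain a stretch of $k$ steps together with the $B$ following steps. A stretch has at most $|V|$ distinct states. Hence a stretch of $p|V|$ steps contains a closed walk whose length is a positive multiple of $p$.

**Lemma 6.** *Suppose that a path meets its limit requirements up to the end of a stretch. This remains true if the stretch is replaced by a path that has the same endpoints and uses only its states. If instead a cycle of the stretch is repeated forever, the resulting infinite path meets all its limit requirements.*

*Proof.* The delays that change, and those of the positions that are copied, exceed $B$ both before and after the operation. A limit requirement met by such a delay belongs to a safety player, and is met by every delay exceeding $B$. ∎

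## 3 Ultimate Periodicity

This section answers Problem 1 for unit costs.

**Theorem 7.** *In every reachability/safety game with unit costs, every spectrum is ultimately periodic.*

The natural idea is to lengthen a valid run by repeating a cycle. This raises the clocks of earlier positions, and with them the requirements of the wild states, which never stabilize. Their bounds $g_t(u)$ may oscillate, and may grow extremely slowly (Section 4.2).

The proof has three steps. Lemma 8 bounds the oscillations. Lemma 9 finds one depth at which all valid runs recur periodically. Proposition 10 propagates this to all larger depths.

### 3.1 Bounded Oscillations

**Lemma 8.** *There is $K\ge1$ such that $g_{t'}(u)\ge g_t(u)-K$ for every wild $u$ and all $t'\ge t$.*

*Proof.* Put $m=|V|!$, $M=m|V|$ and $L=(n+1)(M|V|^2+B)$. Choose $T\ge T_0$ such that $\mu_s(u)>4L$ for all wild $u$ and $s\ge T$, and put $C=T+L$. We prove by induction on $t$ that, for every wild $u$,
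$$g_{t-C+D}(u)\ge g_t(u)-C\qquad\text{for all multiples $D\ge -M$ of $m$.}\tag{1}$$
This gives the lemma with $K=C+m$: choose $D\ge0$ with $t'\le t-C+D<t'+m$, and use $g_{s+1}(u)\le g_s(u)+1$.

Inequality (1) is trivial if $g_t(u)<C$, which covers all $t\le C$. Assume $g_t(u)\ge C$. Let $i$ own $u$, and let $w$ be any successor of $u$. Some valid run of depth $t-1$ from $w$ has reading $x_i\ge g_t(u)$. It visits $F_i$ after $\delta=t-1-x_i$ steps. It suffices to find a valid run of depth $t^*=t-1-C+D$ from $w$ in which $i$ has reading at least $g_t(u)-C$.

The $L$ steps after step $\delta$ have clocks at least $T$ and contain a stretch. Repeat one of its cycles forever. We get an infinite path $\pi$ that meets all limit requirements and has no hit after step $\delta+L$.

Call a wild position of $\pi$ *binding* if its delay is finite. Such a position has clock at least $T$ and the same delay as in the valid run, so this delay exceeds $4L$. It therefore lies before step $\delta-3L$, and the hit of its owner comes after step $4L$.

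*Case $\delta\le2L$.* No position is binding, so the prefixes of $\pi$ are all valid. Since $t-g_t(u)>4L$, we have
$$t^*-\delta\ge t-1-C-M-2L\ge g_t(u)-C\ge0.$$
The prefix of length $t^*$ is as required.

*Case $\delta>2L$.* A stretch in the first $L$ steps contains a closed walk whose length $\ell\le M$ is a multiple of $m$. Let $D'$ be the least non-negative multiple of $\ell$ with $D'\ge D$, and insert $D'/\ell$ copies of this walk. The excess $D'-D$ is a multiple of $m$ in $[0,M]$.

A stretch of $M|V|^2$ steps lies within the $L$ steps preceding the hit of $i$. It contains $M|V|$ non-overlapping cycles of length at most $|V|$, hence $M$ of the same length, which divides $m$. Delete some of them so as to remove exactly $D'-D$ steps. Start the new path with clock $t^*$. The reading of $i$ is $x_i-C\ge0$, and the limit requirements hold by Lemma 6.

Consider a binding position of the new path. It is a copy of a binding position of $\pi$, with clock $s<t$ say. It is preceded by no deleted step and by $z$ inserted steps, where $z\le D'$ is a multiple of $m$. Its new clock is $s-C+(D-z)$, and its delay has changed by at least $(D'-z)-(D'-D)=D-z$. Since $D-z\ge-M$, the induction hypothesis applies to its state $u'$ and gives
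$$\mu_{s-C+(D-z)}(u')\le\mu_s(u')+D-z.$$
So its requirement is met, and the prefix of length $t^*$ is valid. ∎

For wild $u$, put $h_t(u)=\min_{s\ge t}g_s(u)$. This sequence is non-decreasing, and
$$h_t(u)\le g_t(u)\le h_t(u)+K.\tag{2}$$
Call $u$ *low* if $h_t(u)$ is bounded, and *high* otherwise.

### 3.2 A Depth at Which All Runs Recur

The *$s$-class* of a run of depth $t\ge s$ consists of:

- its first state;
- for each player $i$, the number $\min(t-x_i,B+1)$ and the truth values of "$x_i=-1$" and "$x_i\le s$";
- for each wild state $u$, with owner $i$, the *entry* $x_i-h_s(u)$, clipped to the interval $[0,K+1]$.

The number of classes is bounded by some $N$ independent of $s$ and $t$. Put $P=(2^N)!$.

Two runs *agree on* a set $S$ of wild states if their $s$-classes coincide, except possibly in the entries of states outside $S$. They are *similar* if they agree on the set of low states. Similar runs have the same first state and visit the same targets.

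**Lemma 9.** *There are arbitrarily large $s$ with the following properties.*

*(i) $h_s(u)+K<s$ for all wild $u$, and $h_s(u)=\lim_th_t(u)$ for all low $u$.*

*(ii) Every valid run of depth $s+P$ is similar, for every $j\ge0$, to a valid run of depth $s+P+jP$.*

*Proof.* **Separating the speeds.** Take a maximal set $S$ of wild states that contains the low ones and for which there are arbitrarily long intervals on which $t\mapsto h_t(u)$ is constant for all $u\in S$. Call the other wild states *moving*. By maximality, there is $\Delta\ge1$ such that $h_{t+\Delta}(u)\ge h_t(u)+K$ for every moving $u$, whenever $t$ and $t+\Delta$ lie in such an interval.

Fix such an interval $J_0=[a_0,b_0]$, long enough for the construction below. By taking it at the end of a much longer one, we can make $a_0\ge T_0$ arbitrarily large and ensure that the low states have reached their limits at $a_0$. As $\mu_t(u)\to\infty$, we can also ensure
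$$h_{b_0}(u)+K<a_0\quad\text{for all wild }u.\tag{3}$$
Then (i) holds for every $s\in J_0$.

For a run $\rho$ and a moving state $u$ with owner $i$, let $\tau_u(\rho)$ be the least $t\ge0$ with $x_i\le h_t(u)$. By (2), a visit of $\rho$ to $u$ with clock $t$ satisfies the following.

- (a) Its requirement is met if $t\ge\tau_u(\rho)$.
- (b) If its requirement is met and $t,t+\Delta\in J_0$, then $\tau_u(\rho)\le t+\Delta$.

**Choosing $s$.** Let $W$ be the number of wild states. We build intervals $J_0\supseteq J_1\supseteq\dots\supseteq J_{2W+1}$, with $J_r=[a_r,b_r]$. Given $J_r$, consider an $a_r$-class $c$ of valid runs of depth $a_r$ and a nonempty set $A$ of moving states. Let $\tau(c,A)$ be the minimum of $\max_{u\in A}\tau_u(\rho)$ over the valid runs $\rho$ of depth $a_r$ and class $c$.

There are at most $N2^W$ such numbers. Choose $J_{r+1}$ to contain none of them, with $a_{r+1}\ge a_r+\Delta$. If $J_0$ is long enough, we can end with $J_{2W+1}=[s,s+P+\Delta]$. This defines $s$.

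Call a valid run *settled* if each of its visits to a moving state $u$ with clock larger than $s$ satisfies $x_i\le h_s(u)$, where $i$ owns $u$.

*Claim. Every valid run $\rho$ of depth $t\in[s,s+P]$ agrees on $S$ with a settled run of the same depth.*

There are at most $W$ numbers $\tau_u(\rho)$, and each lies in at most two of the $2W+1$ intervals $(a_r,a_{r+1}+\Delta]$. Choose $r$ such that this interval contains none of them.

Let $c$ be the $a_r$-class of the suffix of $\rho$ of depth $a_r$. Let $A$ be the set of moving $u$ with $\tau_u(\rho)\le b_{r+1}$. By (b), $A$ contains every moving state visited by $\rho$ with clock larger than $a_r$. If $A$ is empty, $\rho$ is settled.

Otherwise, by (3), the owners of the states in $A$ have readings below $a_0$, which are the same in the suffix. Hence $\tau(c,A)\le b_{r+1}$, and so $\tau(c,A)<a_{r+1}$. Replace the suffix by a run attaining $\tau(c,A)$, and call the result $\rho'$.

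The two suffixes have the same class and $h$ is constant on $J_0$ for states in $S$. So $\rho'$ agrees with $\rho$ on $S$ and, by (2), meets its requirements at tame states and at states of $S$. Now consider a visit to a moving state $u$ with clock $t'>a_r$. We have $\tau_u(\rho')<a_{r+1}\le s$.

- If $t'\ge a_{r+1}$, the requirement is met by (a).
- If $t'<a_{r+1}$, then (b) and the choice of $r$ give $\tau_u(\rho)\le a_r$. This fact is recorded in $c$. So $\tau_u(\rho')\le a_r$, and (a) applies again.

Thus $\rho'$ is valid and settled, which proves the claim.

**A finite system.** Let $Z_s$ be the set of valid runs of depth $s$. For $t\ge s$, let $Z_{t+1}$ consist of the runs $u\rho$ with $\rho\in Z_t$ that satisfy these conditions:

- if $u$ is tame, its limit requirement is met;
- if $u$ is wild with owner $i$, then either $x_i\le h_s(u)$, or $x_i\le h_s(u)+K$ and every successor of $u$ starts a run of $Z_t$ with reading $y_i\ge x_i$.

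All these runs are valid. The conditions depend only on $u$, the $s$-class of $\rho$, and the set of $s$-classes occurring in $Z_t$. By (i), the class of $u\rho$ depends only on $u$ and the class of $\rho$. So the set of classes of $Z_{t+1}$ is a fixed function of that of $Z_t$. It is therefore periodic, with period $P$, from $t=s+P$ on.

Finally, every settled run of depth $t\in[s,s+P]$ belongs to $Z_t$, by induction on $t$. The only case to check is a first state $u\in S$ with $x_i>h_s(u)$. Then $x_i\le g_t(u)\le h_s(u)+K$, and every successor starts a valid run with $y_i\ge x_i$. By the claim, it starts a settled run with the same entry for $u$. This run also has $y_i\ge x_i$, and it lies in $Z_{t-1}$.

The claim at depth $s+P$ and the periodicity now give (ii). ∎

### 3.3 Propagation to Larger Depths

Put $L'=(n+1)(P|V|+B)$. Fix $s\ge T_0$ as in Lemma 9, so large that $\mu_t(u)>2L'+P$ for all wild $u$ and $t\ge s$. Put $a=s+P$.

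**Proposition 10.** *Every valid run of depth $t\ge a$ is similar, for all sufficiently large $j$, to a valid run of depth $t+jP$.*

*Proof.* We use induction on $t$. For low $u$ and $a<t'\le t$, we have
$$g_{t'+jP}(u)\ge g_{t'}(u)\quad\text{for all large }j.\tag{4}$$
This is clear if $g_{t'}(u)=h_s(u)$. Otherwise, each successor of $u$ starts a valid run of depth $t'-1$ in which the owner of $u$ has reading at least $g_{t'}(u)$. By (2), similar runs share this property, so (4) follows from the induction hypothesis.

Write the given run as a path $\alpha$ of $t-a$ steps followed by a run $\rho_0$ of depth $a$. Cut $\alpha$ into blocks of $L'$ steps and a shorter remainder. In each block, select a closed walk whose length is a multiple of $P$, inside a stretch whose $B$ following steps also lie in the block.

Take $j$ so large that (4) holds from $j$ on and that $h_{a+jP}(u)\ge s$ for all high $u$. Replace $\rho_0$ by a similar valid run of depth $a+jP$, using Lemma 9. Then treat the selected walks from last to first. Insert so many copies of each walk that, if these copies start at clock $c_1$ and end at clock $c_2$, then $h_{c_1}(u)\ge c_2$ for all high $u$.

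The new run is similar to the given one. Its limit requirements along the modified $\alpha$ hold by similarity and Lemma 6. Consider a copy of a wild position of $\alpha$ that had state $u$, owner $i$ and clock $t'$. Its new clock is $t'+j'P$ for some $j'\ge j$. Let $x_i$ be the old reading.

- *$u$ is low.* Then $x_i\le g_{t'}(u)<s$, so the reading comes from $\rho_0$. By similarity, the new reading is also at most $g_{t'}(u)$, and (4) applies.
- *$u$ is high and $x_i\le s$.* The new reading is at most $s\le h_{a+jP}(u)$.
- *$u$ is high and $x_i>s$.* Since $t'-x_i>2L'+P$, a whole block lies strictly after the position and before the hit of $i$. With $c_1,c_2$ taken for that block, the new reading is at most $c_2\le h_{c_1}(u)\le g_{t'+j'P}(u)$.

So the new run is valid.

If there is no block, its depth is $t+jP$ and we are done. Otherwise, let the first selected walk have length $\ell P$, and take all numbers of inserted copies to be multiples of $\ell$. We may then add further copies of the first walk at will. This gives all large depths congruent to $t+jP$ modulo $\ell P$. Using $\ell$ consecutive values of $j$ completes the proof. ∎

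*Proof of Theorem 7.* By Proposition 10, a spectrum that contains some $d\ge a$ contains all large integers congruent to $d$ modulo $P$. So it meets each residue class in a finite or a cofinite set. ∎

## 4 The Size of the Threshold

The answer to Problem 2 depends on the objectives.

### 4.1 Reachability Objectives

**Theorem 11.** *In a game with unit costs and only reachability players, every spectrum has period $|V|!$ and a computable threshold in $2^{O(n|V|\log(n|V|))}$.*

*Proof.* There are no wild states. We first bound $B$ and $T_0$.

Let $\beta\ge|V|$ bound the finite values $\mu_s(u')$, for $s\le t$ and $u'$ reachable from a state $w$. Consider a valid run of depth $t\ge(n+1)(|V|+\beta)$ from $w$. Its first $(n+1)(|V|+\beta)$ steps contain a cycle and $\beta$ further steps, all without hits. The states of this cycle impose nothing at their clocks, nor at smaller clocks by Lemma 5. Repeating the cycle forever thus gives a valid run in which each player is hit at the same step as before, within this initial part, or never.

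Consequently, if $\beta$ is such a bound for all successors of $u$, a finite $\mu_{t+1}(u)$ is at most $1+(n+1)(|V|+\beta)\le(2n+3)\beta$. By Lemma 5, only the first finite value of each state matters. Take the sets $I$ by decreasing size, and the at most $|V|$ states $(v,I)$ in the order in which their values become finite. We obtain the bound $B=|V|(2n+3)^{n|V|}$ on all finite values.

Put $L=(n+1)(|V|+B)$, and suppose that the function $\mu_s$ is the same for all $s\in[t-L,t]$, where $t>L$. Apply the looping construction to a valid run of depth $t-1$ that is worst for a given player. The resulting path also meets its requirements when its clocks start at $t$. So the worst cost does not decrease, and $\mu_{t+1}=\mu_t$. The functions $\mu_s$ are then constant forever. Each state changes its value at most $B$ times, so we may take $T_0=O(2^n|V|BL)$.

Let $m=|V|!$ and $d\ge T_0+(n+1)(m|V|^2+B)$. A valid run of depth $d$ has a stretch of $m|V|^2$ steps with clocks at least $T_0$. The stretch contains $m$ non-overlapping cycles of one length $\ell\le|V|$. By Lemma 6, repeating or deleting $m/\ell$ of them gives valid runs of depths $d+m$ and $d-m$ with the same type. ∎

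### 4.2 Safety Objectives

Let $\mathrm{Ack}$ be the Ackermann function: $\mathrm{Ack}(0,z)=z+1$, $\mathrm{Ack}(r+1,0)=\mathrm{Ack}(r,1)$ and $\mathrm{Ack}(r+1,z+1)=\mathrm{Ack}(r,\mathrm{Ack}(r+1,z))$.

**Theorem 12.** *For every $r\ge1$, there are a game with unit costs, three safety players and $O(r)$ vertices, and an integer $d_r>\mathrm{Ack}(r,r)$, with the following property. At depths below $d_r$, no SPE outcome visits any target. At every depth from $d_r$ on, there is an SPE of type $\{2\}$.*

The construction stores the past values of a bound in a set of tied outcomes, and consults this record through a second bound. This turns a slowly growing function into a much slower one.

Let $X_t(v)$ be the set of reading vectors of SPE outcomes of depth $t$ from the vertex $v$. Put $\bot=(-1,-1,-1)$, and $X_t(v)=\{\bot\}$ for $t<0$. Write $\max_iX$ for the largest $i$-th coordinate in $X$, and $\langle z\rangle=\max(z,-1)$. We use four building blocks, whose behaviour follows from Lemma 4.

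- The *chain* $\mathrm{ch}(a_1,a_2,a_3)$ is a path without choices, ending in an absorbing vertex, that first visits $F_i$ after $a_i\in\mathbb N\cup\{\infty\}$ steps. Its set $X_t$ contains only $(\langle t-a_i\rangle)_i$.
- The *sink* $o$ is the chain that visits no target.
- $v\oplus_iw$ is a new vertex of player $i$, in no target, with successors $v$ and $w$. Its set $X_{t+1}$ consists of the vectors of $X_t(v)\cup X_t(w)$ with $x_i\le\min(\max_iX_t(v),\max_iX_t(w))$.
- Suppose some player has reading $-1$ in all vectors of all $X_k(w)$. Then $w^*$ is a new vertex of that player, in no target, with successors $w^*$ and $w$. He is indifferent, so $X_{t+1}(w^*)=\bigcup_{k\le t}X_k(w)$.

Let $\mathrm{Seg}_j(z)$ be the set of vectors with $-1\le x_j\le\langle z\rangle$ and both other coordinates $-1$. Let $c_j=w^*$, where $w$ is an absorbing vertex lying only in $F_j$. Then $X_t(c_j)=\mathrm{Seg}_j(t-1)$.

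For $\{i,j,l\}=\{1,2,3\}$ and $v$ in no target, define the *projection*
$$\pi_j(v)=((v\oplus_jc_j)\oplus_io)\oplus_lo.$$
The first choice adds $\mathrm{Seg}_j(\max_jX_t(v))$ to $X_t(v)$, and the other two remove everything else. Hence
$$X_{t+3}(\pi_j(v))=\mathrm{Seg}_j(\max\nolimits_jX_t(v)).$$
If a projection has $X_t=\mathrm{Seg}_j(f(t))$ with $f\ge-1$, we say that it *computes* $f$ for player $j$. Necessarily $f(t)\le\langle t-4\rangle$.

**Lemma 13.** *Given a projection $q$ computing $f$ for player 1, a bounded number of new vertices yields a projection $p$ computing, for player 3, the function $\varphi$ defined by*
$$\varphi(t)=-1\quad(t<5),\qquad \varphi(t+5)=1+\max_{k<f(t)}\varphi(k)\quad(t\ge0).$$

*Proof.* Let $b$ be a vertex lying only in $F_1$, with single successor $c_2$. Every play from $b$ is an SPE outcome, so
$$X_{t+1}(b)=\{(\langle t+1\rangle,z,-1):-1\le z\le\langle t-1\rangle\}.$$
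Define the following vertices, which form a feedback loop through $p$:
$$\begin{aligned}e_1&=p\oplus_3\mathrm{ch}(\infty,0,0)^*,& e_2&=(e_1\oplus_2b)\oplus_3o,\\ e_3&=e_2^*\oplus_1q,& e_4&=e_3\oplus_2\mathrm{ch}(\infty,1,0)^*,\qquad p=\pi_3(e_4).\end{aligned}$$
Let $\varphi$ be the function computed by $p$.

The set $X_{t+1}(e_1)$ consists of the vectors $(-1,-1,z)$ and $(-1,z,z)$ with $-1\le z\le\varphi(t)$. The choice of player 2 adds the vectors of $X_{t+1}(b)$ with $z\le\varphi(t)$. The choice of player 3 then removes all old vectors except $\bot$. Thus
$$X_{t+3}(e_2)=\{\bot\}\cup\{(\langle t+1\rangle,z,-1):-1\le z\le\varphi(t)\}.$$
Player 3 can therefore own $e_2^*$, and $X_t(e_2^*)$ consists of the vectors $(\langle k+1\rangle,z,-1)$ with $k\le t-4$ and $-1\le z\le\varphi(k)$.

At $e_3$, those with $k<f(t)$ survive. So $\psi=\max_2X_{t+1}(e_3)$ equals $\max_{k<f(t)}\varphi(k)$, and all third coordinates in $X_{t+1}(e_3)$ are $-1$.

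At $e_4$, the second successor offers the vectors $(-1,\langle k-1\rangle,\langle k\rangle)$ with $k\le t$, and those with $k\le\psi+1$ survive. Hence $\max_3X_{t+2}(e_4)$ is $\psi+1$ for $t\ge0$, and $-1$ for $t<0$. The projection adds three steps. ∎

*Proof of Theorem 12.* Start with $q_0=\pi_1(c_1)$, which computes $f_0(t)=\langle t-4\rangle$. Apply Lemma 13 repeatedly, exchanging players 1 and 3 each time. We get projections $q_k$ computing non-decreasing functions $f_k$.

For $z\ge0$, let $t_k(z)$ be the least $t$ with $f_k(t)\ge z$. The lemma gives
$$t_0(z)=z+4,\qquad t_{k+1}(0)=5,\qquad t_{k+1}(z+1)=5+t_k(t_{k+1}(z)+1).$$
These numbers are finite. Moreover $t_k(z+1)\ge\mathrm{Ack}(k,z)$, by double induction. This is clear for $k=0$, and
$$t_{k+1}(1)\ge t_k(2)\ge\mathrm{Ack}(k,1),\qquad t_{k+1}(z+2)\ge t_k(\mathrm{Ack}(k+1,z)+1)\ge\mathrm{Ack}(k+1,z+1).$$

Take $v_0=\pi_2(q_{2r}\oplus_1\mathrm{ch}(0,1,\infty)^*)$. Then $X_{t+4}(v_0)=\mathrm{Seg}_2(f_{2r}(t)-1)$. The theorem follows with $d_r=t_{2r}(1)+4$, since $\mathrm{Ack}(2r,0)\ge\mathrm{Ack}(r,r)$. ∎

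## 5 Extension of the Model: Costs on Edges

We now consider the simple cost functions of [1]. Each edge has a positive integer cost, common to all players. A reachability player pays the total cost up to his first visit to his target. The depth of a truncation still counts edges. Lemma 5 then fails, and one exceptional edge is enough to destroy periodicity.

A *two-counter machine* has counters $\gamma_1,\gamma_2$, initially zero, and transitions $(q,\text{guard},e_1,e_2,q')$ that add $e_j\in\{-1,0,1\}$ to $\gamma_j$. A guard is "true", "$\gamma_j=0$" or "$\gamma_j>0$", and decrements are guarded by positivity. Exactly one transition is enabled in each configuration, so halting is modelled by a loop. Configurations are numbered from 0, and some control states are *marked*.

**Theorem 14.** *From a two-counter machine one can construct a game $\mathcal G$ with two reachability players, in which one edge lying on no cycle has cost 2 and all other edges have cost 1, such that*
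$$\mathrm{Spec}(\mathcal G,\{1\})=\{d\ge17:\text{configuration number }\lfloor(d-17)/36\rfloor\text{ has a marked state}\}.$$

In this section, a reading at depth $t$ is $t$ minus the cost, and $\bot=(-\infty,-\infty)$. Put $\Omega=\mathbb N\cup\{-\infty\}$. Let $[z]=z$ if $z\ge0$, and $[z]=-\infty$ otherwise.

Chains and the sink are defined as before. The set $X_{t+1}(v\oplus_iw)$ now consists of the vectors of $X_t(v)\cup X_t(w)$ with $x_i\ge\max(\min_iX_t(v),\min_iX_t(w))$. The *signal* of a vertex $v$ lying in no target is $f(t)=\min_1X_t(v)$. Note that $f(t)\le t-1$.

**Lemma 15.** *Given vertices with $\Omega$-valued signals $f,f'$, one can add vertices and unit edges to obtain a signal whose value at $t+6$ is, for all $t$, any chosen one of the following:*

- $\max(f(t),f'(t))$ *or* $\min(f(t),f'(t))$;
- $\mathrm{shift}_e$*: the value $[\min(f(t)+e,t)]$, where $e\in\mathbb Z$;*
- $\mathrm{test}_c$*: the value $t$ if $f(t)>t-c$, and $-\infty$ otherwise, where $c\in\mathbb N\cup\{\infty\}$.*

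*With one edge of cost 2, one also obtains the* pulse*, a signal equal to $0$ at $t=6$ and to $-\infty$ elsewhere.*

*Proof.* A vertex with one successor postpones a signal by one step, so it suffices to use at most six steps. Maxima of any number of signals are given by a vertex of player 1.

Let $y_0$ be a vertex of player 2 lying only in $F_2$, with a loop and an edge to an absorbing vertex of $F_1$. For $t\ge0$ we have $X_t(y_0)=\{(z,t):z\in\Omega,\ z<t\}$. For a vertex $v$ with signal $f$, put $\hat v=(v\oplus_1y_0)\oplus_2\mathrm{ch}(1,1)$. The first choice adds the vectors $(z,t)$ with $z\ge f(t)$. The second adds $(t,t)$ and removes all of $X_t(v)$. Therefore
$$X_{t+2}(\hat v)=\{(z,t):z\in\Omega,\ f(t)\le z\le t\}\quad(t\ge0),\tag{5}$$
and $X_{t+2}(\hat v)=\{\bot\}$ for $t<0$.

*Minimum.* Player 2 is indifferent at $\hat v\oplus_2\hat w$, so this vertex computes the minimum in three steps.

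*Tests and shifts.* For $t\ge0$ and any vertex $y$ with $\min_1X_{t+2}(y)\le t$, equation (5) gives
$$\min\nolimits_2X_{t+3}(\hat v\oplus_1y)=\min\big(\{t\}\cup\{x_2:x\in X_{t+2}(y),\ x_1\ge f(t)\}\big).\tag{6}$$
With $y=\mathrm{ch}(c+2,\infty)$, this is $\mathrm{test}_c$.

For $\mathrm{shift}_e$, put $a=\max(e,0)$ and $b=\max(-e,0)$. Let $y$ be a vertex of player 1, in no target, with a loop and an edge to $\mathrm{ch}(a,b)\oplus_2\mathrm{ch}(\infty,b)$. Player 2 is indifferent there, so player 1 always risks $-\infty$ and accepts every continuation. Thus
$$X_{t+2}(y)=\{([k-a],[k-b]),\ (-\infty,[k-b]):k\le t\},$$
and (6) equals $[\min(f(t)+e,t)]$.

In both cases the value is $-\infty$ for $t<0$, as required. The result is carried by the second coordinate. The construction for $\mathrm{shift}_0$ with the players exchanged returns it to the first coordinate in three more steps.

*Pulse.* Let $v$ be a vertex of player 2 with two edges. One has cost 2 and leads to an absorbing vertex of $F_1\cap F_2$. The other has cost 1 and leads to $\mathrm{ch}(\infty,1)$. At depth 1, player 2 must take the first edge, so the signal is $-1$. At larger depths he is indifferent, so the signal is $-\infty$. By (5), the signal of $\hat v$ is $0$ at $t=3$ and $-\infty$ elsewhere. ∎

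*Proof of Theorem 14.* Lemma 15 allows any finite network of these operations, including feedback, with the pulse as its only source. Signals are then finite only at multiples of 6, and their finite values are multiples of 6. Divide times, values and the parameters $e,c$ by 6. Each operation now takes one time unit, and the pulse is $0$ at time 1.

All operations are monotone, so we use the classical double-rail idea and store each counter twice. There are signals $Q_q$ for the control states, and $A_j,A'_j$ for the counters. The invariant at time $s=6k+2$ describes configuration $k$:
$$Q_q\text{ is finite iff $q$ is its state},\qquad A_j=\gamma_j,\qquad A'_j=6k-\gamma_j.$$
One transition is simulated by six layers. Signals are copied forward by unary maxima when needed.

1. Compute $\mathrm{shift}_{-1}(A_j)$, which is finite iff $\gamma_j>0$, and $\mathrm{test}_3(A'_j)$, which is finite iff $\gamma_j=0$.
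2. For each transition $\theta$ leaving $q$, take the minimum of $Q_q$ and the signal of its guard, if any. This is finite iff $\theta$ is enabled.
3. Apply $\mathrm{test}_\infty$ to obtain $H_\theta$. It equals $s+2$ if $\theta$ is enabled, and $-\infty$ otherwise.
4. Compute $\min(A_j,H_\theta)$ and $\min(A'_j,H_\theta)$. These are $A_j$ and $A'_j$ if $\theta$ is enabled, and $-\infty$ otherwise.
5. Shift them by $e_j$ and $6-e_j$ respectively. For the enabled transition the results lie in $[0,6k+6]=[0,s+4]$, so nothing is cut off.
6. Take maxima over $\theta$ to obtain the new $A_j,A'_j$. Let $Q_{q'}$ be the maximum of the $H_\theta$ over the transitions entering $q'$. An empty maximum is the sink.

Add the pulse to the last-layer maxima defining $A_j$, $A'_j$ and the signal of the initial state. The invariant then holds for $k=0$, and hence for all $k$. The signals $Q_q$ are $-\infty$ at all other times.

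Return to the original time scale, where configuration $k$ appears at time $36k+12$. Let $w$ compute the maximum of the signals $Q_q$ of the unmarked states, each postponed by $0,1,\dots,35$ steps. Its signal $f(t)$ is finite iff $t\ge13$ and configuration $\lfloor(t-13)/36\rfloor$ is unmarked. Put
$$v_0=(\hat w\oplus_1o)\oplus_2\mathrm{ch}(16,\infty).$$
By (5), the vectors of $X_{t+3}(\hat w\oplus_1o)$ have a finite second coordinate, except for $\bot$, which is present iff $f(t)=-\infty$. The only candidate for type $\{1\}$ in $X_{t+4}(v_0)$ is therefore the vector $([t-13],-\infty)$ of the last chain. It survives iff $f(t)=-\infty$, and it has type $\{1\}$ iff $t\ge13$. ∎

**Corollary 16.** *For games with two reachability players, one edge of cost 2 and all other edges of cost 1, some spectra are not ultimately periodic. Nonemptiness of a spectrum is $\Sigma^0_1$-complete, and infinitude is $\Pi^0_2$-complete.*

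*Proof.* Membership in a spectrum is decidable, which gives the upper bounds. Two-counter machines simulate Turing machines [13]. For the lower bounds, use a machine that passes through a marked state each time a given program enumerates a new element. For the first statement, use a machine that visits a marked state infinitely often, with gaps tending to infinity. ∎

## 6 Conclusion and Perspectives

With unit costs, the types of the SPEs of truncated reachability/safety games are ultimately periodic in the depth. The threshold is at most exponential for reachability objectives, and has no primitive recursive bound for safety objectives. A single edge of cost 2 removes both periodicity and decidability.

Several questions remain. The proof of Theorem 7 uses the distinction between tame, low and high states without computing it. We do not know whether spectra can be computed in the presence of safety players, nor whether the thresholds have an Ackermannian upper bound. We also leave open whether two players suffice in Theorem 12.
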